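\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Non-Gaussian Two-Parameter Martingale That Matches the Brownian Sheet on Monotone Paths and at Any Three Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We construct a continuous two-parameter martingale, for a commuting filtration, that has the law of the Brownian sheet along every increasing path, along every decreasing path, and at any three points, but is not Gaussian. Three cannot be replaced by four. The construction also gives a non-stationary field of martingale differences whose partial sums have exactly Gaussian increments given the quadrant past, and for which the invariance principle fails.
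\end{abstract}

\section{Introduction}

We determine how many points are needed to recognize the Brownian sheet among continuous two-parameter martingales for commuting filtrations. The answer is four. That four suffice is elementary. The main result, Theorem~\ref{thm: main}, is that three do not. It provides a non-Gaussian martingale $Z$ of this kind with the same law as the Brownian sheet at any three points, and also along every increasing or decreasing path, in particular along every straight line. The process $Z(s,t)^2-st$ is a martingale as well. One can arrange that $Z$ has the scaling, inversion and transposition symmetries of the Brownian sheet, and that the two laws are mutually singular.

The construction is short. We observe an $\R^4$-valued Brownian sheet on a grid, and condition the four corner values of every cell away from the axes to form a positively oriented basis. We then refine the grid, pass to a subsequential limit, and keep one coordinate.

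The question comes from \citet{tseng2019}, whose Theorem 4.1 asserts an invariance principle for non-stationary fields. Its main hypothesis concerns the conditional second moment of $S_{k+n,l+n}-S_{k,l}$ given a quadrant past, where $S$ denotes the partial sums and $(k,l)$ is fixed. In that form the hypothesis is already met by the product field of \citet{wang2013}, whose limit is not normal. The natural repair is to impose the Brownian conditional variance between all pairs of ordered sites, as one would in dimension one. Theorem~\ref{thm: lattice} shows that this does not help, even if the whole conditional law is prescribed exactly. For stationary fields of martingale differences, conditions for a normal limit are given by \citet{volny2015}, and non-normal limits are studied by \citet{giraudo2024}.

The closest earlier work concerns L\'evy's characterization in the plane. It holds for the strong martingales of \citet{cairoli1975}; see \citet{zakai1981}. \citet{cairoli1977} studied the weaker property of path-independent variation, and \citet{nualart1981} constructed martingales that have this property and are not strong. The gap between these two notions is therefore known. What is new here is a non-Gaussian martingale that also reproduces the laws on decreasing paths and all three-point laws, together with an exact lattice version.

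With one parameter, martingales can imitate the one-point laws of Brownian motion \citep{hamza2007}, even with continuous paths \citep{albin2008}. They cannot imitate the two-point laws, by Lemma~\ref{lemma: one parameter} below. Without the martingale property any fixed number of points can be imitated \citep{follmer2000}.

Our lattice field is a unilateral Markov field in the sense of \citet{pickard1980}. Finite-state fields with product laws in several directions appear in \citet{casse2020}, and the induction over decreasing paths is the one used for Burke-type theorems, as in \citet{balazs2006}. The additional difficulty here is to find a local rule whose effect survives the scaling limit.

Section~\ref{sec: prelim} treats limits of commuting filtrations and proves that four points suffice. Section~\ref{sec: oriented} introduces oriented fields, identifies their Gaussian marginals, and bounds a fourth moment from below. Section~\ref{sec: limits} contains the two theorems.

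\section{Preliminary Facts}
\label{sec: prelim}

\subsection{Commuting Filtrations}

Order $\R_+^2$ coordinatewise. The Brownian sheet $B$ is the continuous centered Gaussian process with covariance $(s\wedge s')(t\wedge t')$. The increment of a process $W$ over $R=(s,s']\times(t,t']$ is
$$
W(R)=W(s',t')-W(s,t')-W(s',t)+W(s,t).
$$
A set is {\sl increasing} if $(s-s')(t-t')\geq0$ for any two of its points, and {\sl decreasing} if $(s-s')(t-t')\leq 0$ for any two of its points. In either case it is {\sl monotone}.

A filtration $\{\F_z\}$ is {\sl commuting} if the operators $E_z=E[\,\cdot\,|\F_z]$ satisfy $E_zE_{z'}=E_{z\wedge z'}$. An adapted integrable process $W$ is a {\sl martingale} if $E_zW(z')=W(z)$ for $z\leq z'$. Write $\F_{s,\infty}=\bigvee_t\F_{s,t}$ and $\F_{\infty,t}=\bigvee_s\F_{s,t}$. For a commuting filtration, the conditional expectations given these two $\sigma$-algebras commute, and each row $W(\cdot,t)$ of a martingale is a martingale for $\{\F_{s,\infty}\}$.

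\begin{definition}
An adapted process $W$ has {\sl half-plane independent increments} if, for $s<s'$ and $t<t'$, the variable $W(s',t)-W(s,t)$ is independent of $\F_{s,\infty}$, and $W(s,t')-W(s,t)$ is independent of $\F_{\infty,t}$.
\end{definition}

For such a process, a horizontal step followed by a vertical step shows that
\begin{equation}
\label{eqn: quadrant}
W(z')-W(z)\ \mbox{is independent of}\ \F_z\ \mbox{whenever}\ z\leq z'.
\end{equation}
Conditional independence need not survive a weak limit. To retain commutation we carry iterated conditional expectations along with the process, a device from \citet{hoover1984}.

\begin{lemma}
\label{lemma: filtration}
Let each $\R^d$-valued process $W_n$ have half-plane independent increments for some commuting filtration. Suppose that $W_n\to W$ in finite-dimensional distributions, with $W$ continuous. Then $W$ can be realized so that it has half-plane independent increments for a complete, right-continuous, commuting filtration.
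\end{lemma}

\begin{proof}
Consider uniformly bounded sequences $f=(f_n)$, where $f_n$ is a random variable on the $n$th space. Let $P_s$ and $Q_t$ act on them termwise, by conditioning on $\F^n_{s,\infty}$ and $\F^n_{\infty,t}$. Start with the constant $1$ and the arctangents of the coordinates of $(W_n(z))_n$, for rational $z$. Close this family under products, rational linear combinations, and $P_s,Q_t$ for rational $s,t$. The resulting family $\mathcal U$ is countable.

Along a subsequence, $(f_n)_{f\in\mathcal U}$ converges in law to a family $(f_\infty)_{f\in\mathcal U}$. We work with the completed $\sigma$-algebra that this family generates. It carries a copy of $W$, defined at rational points and extended by continuity. The variables $f_\infty$ form an algebra over $\mathbb Q$, so they are dense in $L^2$ by the monotone class theorem.

For rational $s$, the variables $(P_sf)_\infty$ also form an algebra, since $P_s(P_sf\cdot P_sh)=P_sf\cdot P_sh$. Let $\mathcal A_s$ be the complete $\sigma$-algebra they generate. Passing to the limit gives
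$$
E[f_\infty(P_sh)_\infty]=E[(P_sf)_\infty(P_sh)_\infty],\qquad f,h\in\mathcal U.
$$
Hence $E[f_\infty|\mathcal A_s]=(P_sf)_\infty$. Define $\mathcal B_t$ from $Q_t$ in the same way. Both families increase, and conditioning on $\mathcal A_s$ commutes with conditioning on $\mathcal B_t$, because $P_sQ_t=Q_tP_s$.

At rational points, $W(s,t)$ is measurable for both $\mathcal A_s$ and $\mathcal B_t$. For rational $s<s'$ and $t$, the variable $W_n(s',t)-W_n(s,t)$ is independent of the family $\{(P_sf)_n\}_{f\in\mathcal U}$. Thus $W(s',t)-W(s,t)$ is independent of $\mathcal A_s$. Vertical increments are treated in the same way.

For real $s,t$, let $\mathcal A_s^+$ and $\mathcal B_t^+$ be the intersections over larger rational indices, and put $\F_{s,t}=\mathcal A_s^+\cap\mathcal B_t^+$. Strong limits of commuting projections commute. So $E_{(s,t)}$ is the product of the conditional expectations given $\mathcal A_s^+$ and $\mathcal B_t^+$, and the filtration is commuting. It is right-continuous by construction. Adaptedness and independence extend to real parameters by continuity of $W$.
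\end{proof}

\subsection{A Criterion for Gaussianity}

The next two facts are routine stochastic calculus. They show that the construction to follow is optimal.

\begin{lemma}
\label{lemma: one parameter}
Let $N$ be a continuous martingale on a compact interval, and let $c\geq0$. If $N_v-N_u$ has law $N(0,c(v-u))$ for all $u<v$, then $d\langle N\rangle_u=c\,du$.
\end{lemma}

\begin{proof}
We may take $c=1$. The Burkholder--Davis--Gundy inequality gives $E(\langle N\rangle_v-\langle N\rangle_u)^2\leq C(v-u)^2$. The dyadic difference quotients of $\langle N\rangle$ therefore form a martingale bounded in $L^2(P\otimes du)$. It follows that $d\langle N\rangle_u=a_u\,du$ with $a\in L^2(P\otimes du)$. Taking left derivatives, we may assume that $a$ is adapted.

For almost every $u$ we have $Ea_u=1$ and $\int_u^{u+h}\|a_v-a_u\|_2\,dv=o(h)$. For such $u$, It\^o's formula gives
\begin{align*}
3h^2=E(N_{u+h}-N_u)^4&=6\int_u^{u+h}E[(N_v-N_u)^2a_u]\,dv+o(h^2)\\
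&=6\int_u^{u+h}\!\!\int_u^vE[a_wa_u]\,dw\,dv+o(h^2)=3h^2Ea_u^2+o(h^2).
\end{align*}
Thus $Ea_u^2=Ea_u=1$, and $a_u=1$ a.s.
\end{proof}

\begin{prop}
\label{prop: four points}
Let $Z$ be a continuous martingale for a commuting filtration, vanishing on the axes. If $Z(R)$ has law $N(0,|R|)$ for every rectangle $R$, then $Z$ is a Brownian sheet. This applies in particular if $Z$ has the four-point laws of $B$.
\end{prop}

\begin{proof}
Apply Lemma~\ref{lemma: one parameter} to $Z(\cdot,t')-Z(\cdot,t)$, for $0\leq t<t'$, in the filtration $\{\F_{s,\infty}\}$. Polarization gives $\langle Z(\cdot,t),Z(\cdot,t')\rangle_s=s(t\wedge t')$. By L\'evy's theorem, any finite family of rows is a Brownian motion with this covariance.
\end{proof}

\section{Oriented Fields}
\label{sec: oriented}

A {\sl grid} consists of two unbounded sequences $0=s_0<s_1<\cdots$ and $0=t_0<t_1<\cdots$. Put $\alpha_i=s_i-s_{i-1}$ and $\beta_j=t_j-t_{j-1}$. Let $g_{i,j}$, $i,j\geq1$, be independent standard Gaussian vectors in $\R^4$. By independence, the filtration $\F_{i,j}=\sigma(g_{k,l}:k\leq i,\,l\leq j)$ is commuting.

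\begin{definition}
The {\sl oriented field} $M$ vanishes on the axes and satisfies
$$
M_{i,j}=M_{i-1,j}+M_{i,j-1}-M_{i-1,j-1}+\sqrt{\alpha_i\beta_j}\;\epsilon_{i,j}\,g_{i,j},
$$
where $\epsilon_{i,j}=-1$ if $\det(M_{i-1,j-1},M_{i,j-1},M_{i-1,j},g_{i,j})<0$, and $\epsilon_{i,j}=1$ otherwise.
\end{definition}

The field $M$ is adapted, and its law is invariant under $SO(4)$. Let $G$ be defined by the same recursion with all signs equal to $1$. It is an $\R^4$-valued Brownian sheet observed on the grid. We say that $M$ {\sl matches} $G$ on a set of sites if their restrictions to that set have the same law.

For a given cell $(i,j)$, write $V_{ab}=M_{i-1+a,\,j-1+b}$ for its corner values, $a,b\in\{0,1\}$. Given the three earlier corners, the law of $V_{11}$ has density
\begin{equation}
\label{eqn: density}
1+\sgn\det(v_{00},v_{10},v_{01},v_{11})
\end{equation}
with respect to the corresponding transition law of $G$. Here $\sgn0=0$.

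\begin{lemma}
\label{lemma: cell}
If $M$ matches $G$ on the corners $00$, $10$, $01$ of a cell, then it matches $G$ on any three corners of that cell.
\end{lemma}

\begin{proof}
The four corner values have density \eqref{eqn: density} with respect to those of $G$. If $i=1$ or $j=1$, then $V_{00}=0$ and this density is $1$.

Suppose that $i,j\geq2$. Under the law of $G$, any three corner values are a.s.\ linearly independent. The remaining one is a linear combination of them, with scalar coefficients, plus an independent nondegenerate centered Gaussian vector. The determinant is a nonzero linear function of that vector. So its sign has conditional mean zero given the three corners, and \eqref{eqn: density} has conditional mean $1$.
\end{proof}

\begin{prop}
\label{prop: half-plane}
For $i,j\geq1$ the following hold:

(i) $M_{i,j}-M_{i-1,j}$ has law $N(0,\alpha_it_jI)$ and is independent of $\F_{i-1,\infty}$.

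(ii) $M_{i,j}-M_{i,j-1}$ has law $N(0,s_i\beta_jI)$ and is independent of $\F_{\infty,j-1}$.

(iii) $\epsilon_{i,j}g_{i,j}$ has law $N(0,I)$. It is independent of $\F_{i-1,\infty}$, and it is independent of $\F_{\infty,j-1}$.
\end{prop}

\begin{proof}
We prove (i) and (ii) together, by induction on $i+j$. Increments along the axes vanish. Put $\xi=V_{10}-V_{00}$ and $\eta=V_{01}-V_{00}$. By induction, each of $V_{00},\xi,\eta$ has the same law as for $G$. Moreover $\eta$ is independent of $V_{00}$, and $\xi$ is independent of $\F_{i-1,\infty}$, for which $(V_{00},\eta)$ is measurable. Thus Lemma~\ref{lemma: cell} applies.

The increment $V_{11}-V_{01}$ is a function of $(V_{00},V_{01})$ and $(\xi,g_{i,j})$. The first pair is $\F_{i-1,\infty}$-measurable, and the second is independent of $\F_{i-1,\infty}$. The conditional law of this increment given $\F_{i-1,\infty}$ therefore equals its conditional law given $(V_{00},V_{01})$. By Lemma~\ref{lemma: cell}, the latter is $N(0,\alpha_it_jI)$. This proves (i), and (ii) is symmetric.

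Statement (iii) is clear if $i=1$ or $j=1$. Otherwise, given $\F_{\infty,j-1}$, the vectors $\eta/\sqrt{s_{i-1}\beta_j}$ and $g_{i,j}$ are independent and standard Gaussian. So the pair $(\eta/\sqrt{s_{i-1}\beta_j},\,\epsilon_{i,j}g_{i,j})$ has conditional density
\begin{equation}
\label{eqn: pair}
(u,v)\mapsto1+\sgn\det(V_{00},\xi,u,v)
\end{equation}
with respect to the standard Gaussian law on $\R^4\times\R^4$. The second term is odd in $u$, and disappears when $u$ is integrated out. The argument for $\F_{i-1,\infty}$ is symmetric.
\end{proof}

\begin{prop}
\label{prop: matching}
$M$ matches $G$ on every monotone set of sites and on every set of three sites.
\end{prop}

\begin{proof}
For increasing sets this follows from Proposition~\ref{prop: half-plane}.

A finite decreasing set lies on a lattice path that runs from some $(0,q)$ to some $(p,0)$ by steps down and to the right. We use induction on the number of cells below the path. If there are none, both fields vanish on it. Any other path arises from a lower one by replacing three consecutive sites
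$$
(i-1,j),\ (i-1,j-1),\ (i,j-1)\qquad\mbox{with}\qquad(i-1,j),\ (i,j),\ (i,j-1).
$$
To each remaining site $(k,l)$ of the path attach the residual
$$
M_{k,l}-\frac{s_k}{s_{i-1}}V_{01}\quad\mbox{if }k<i,\ l\geq j,\qquad\qquad
M_{k,l}-\frac{t_l}{t_{j-1}}V_{10}\quad\mbox{if }k\geq i,\ l<j,
$$
with $0/0=0$. For $G$, the covariance formula shows that these residuals are uncorrelated with all four corner values, hence jointly independent of them.

By the induction hypothesis, the residuals of $M$ have the same joint law as those of $G$, and are independent of $(V_{00},V_{10},V_{01})$. The vector $g_{i,j}$ is independent of all values on the lower path. So the residuals are independent of $(V_{01},V_{11},V_{10})$, and this triple has the correct law by Lemma~\ref{lemma: cell}. This completes the induction.

Now take any three sites. If only one of them has the largest first coordinate, move it left until there is a tie. By Proposition~\ref{prop: half-plane}(i), its old value is its new value plus a Gaussian vector independent of the three new values. The same holds for $G$, with the same variance. It therefore suffices to treat the new sites. Make the same reduction in the second coordinate.

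The largest first coordinate $p$ and the largest second coordinate $q$ are now each attained at least twice. Either two sites equal $(p,q)$, and the set is increasing, or each site lies on the top or right side of $[0,p]\times[0,q]$, and the set is decreasing.
\end{proof}

\begin{corollary}
\label{cor: conditioning}
On a finite rectangle of sites away from the axes, $M$ has the law of $G$ conditioned on $\det(v_{00},v_{10},v_{01},v_{11})>0$ for every cell of that rectangle.
\end{corollary}

\begin{proof}
The left and bottom sides form a decreasing set, on which $M$ matches $G$. Fill in the cells row by row. Each contributes the factor \eqref{eqn: density} to the density.
\end{proof}

We now find a fourth moment that separates $M$ from $G$ at macroscopic scale. The first step concerns two adjacent columns. For $1\leq k<l$ put
$$
\theta_{k,l}=\frac14\sum_{j=k}^{l-1}\beta_{j+1}(t_j-t_k).
$$

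\begin{lemma}
\label{lemma: two columns}
There is an absolute constant $\delta>0$ with the following property. Fix $i\geq2$, and put
$$
X_j=\frac{M_{i-1,j}}{\sqrt{s_{i-1}}},\qquad Y_j=\frac{M_{i,j}-M_{i-1,j}}{\sqrt{\alpha_i}}.
$$
If $1\leq k<l$ and $t_l\leq(1+\delta)t_k$, then
$$
E\big[\,\big(X_k\cdot(X_l-X_k)\big)\,\big(Y_k\cdot(Y_l-Y_k)\big)\,\big]\geq\theta_{k,l}.
$$
\end{lemma}

\begin{proof}
For linearly independent $x,y\in\R^4$, define the antisymmetric matrix $J(x,y)$ by
$$
u^{\top}J(x,y)\,v=\frac{\det(x,y,u,v)}{|x\wedge y|},
$$
where $|x\wedge y|$ is the area spanned by $x$ and $y$. This matrix annihilates $x$ and $y$, and rotates their orthogonal complement by a right angle. Its Hilbert--Schmidt norm is $\sqrt2$. The function $J$ is continuous and is unchanged when $x,y$ are multiplied by positive numbers. For $j\geq1$ the pair $(X_j,Y_j)/\sqrt{t_j}$ is standard Gaussian in $\R^8$, so $J_j=J(X_j,Y_j)$ is defined a.s.

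By \eqref{eqn: pair}, given $\F_{\infty,j}$, the pair $(X_{j+1}-X_j,\,Y_{j+1}-Y_j)/\sqrt{\beta_{j+1}}$ has density $1+\sgn(u^{\top}J_jv)$ with respect to the standard Gaussian law. In particular, each of $X$ and $Y$ is a Brownian motion sampled at the times $t_j$, and both are martingales for $\{\F_{\infty,j}\}$. Furthermore
\begin{equation}
\label{eqn: cross}
E[(X_{j+1}-X_j)(Y_{j+1}-Y_j)^{\top}|\F_{\infty,j}]=\tfrac12\beta_{j+1}J_j.
\end{equation}
To see this, choose orthonormal coordinates in which $u^{\top}J_jv=u_3v_4-u_4v_3$. By symmetry, the Gaussian integral of $uv^{\top}\sgn(u_3v_4-u_4v_3)$ vanishes outside the entries $(3,4)$ and $(4,3)$. These two entries are opposite, and their difference is $E|u_3v_4-u_4v_3|=\sqrt{\pi/2}\,\sqrt{2/\pi}=1$.

By \eqref{eqn: cross} and the martingale property, the expectation in the lemma equals
\begin{equation}
\label{eqn: sum}
\frac12\sum_{j=k}^{l-1}\beta_{j+1}E[X_k^{\top}J_jY_k]
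=\frac12\sum_{j=k}^{l-1}\beta_{j+1}E[(X_j-X_k)^{\top}J_j(Y_j-Y_k)].
\end{equation}
The equality holds because $J_j$ annihilates $X_j$ and $Y_j$.

Put $\omega^2=\max_{k\leq j\leq l}E\|J_j-J_k\|_{HS}^2$. The vector $(X_j,Y_j)/\sqrt{t_k}$ is within $\sqrt{8\delta}$ in $L^2$ of the standard Gaussian vector $(X_k,Y_k)/\sqrt{t_k}$. Since $J$ is bounded and continuous almost everywhere, an absolute choice of $\delta$ ensures $\omega\leq1/20$.

A second use of \eqref{eqn: cross}, with $\langle J_k,J_r\rangle_{HS}=2-\frac12\|J_r-J_k\|^2_{HS}$, gives
$$
E[(X_j-X_k)^{\top}J_k(Y_j-Y_k)]=\frac12\sum_{r=k}^{j-1}\beta_{r+1}E\langle J_k,J_r\rangle_{HS}\geq\Big(1-\frac{\omega^2}4\Big)(t_j-t_k).
$$
By H\"older's inequality, replacing $J_k$ by $J_j$ on the left changes the expectation by at most
$$
\omega\,\|X_j-X_k\|_4\,\|Y_j-Y_k\|_4=\sqrt{24}\,\omega\,(t_j-t_k).
$$
Each expectation in \eqref{eqn: sum} is therefore at least $(t_j-t_k)/2$.
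\end{proof}

\begin{prop}
\label{prop: fourth moment}
Let $k,l$ be as in Lemma~\ref{lemma: two columns}, and put $H_i=M_{i,k}\cdot(M_{i,l}-M_{i,k})/s_i$. There is an absolute constant $C$ such that, for $1\leq p<q$,
\begin{multline*}
E\big[H_p\,(M_{q,k}-M_{p,k})\cdot(M_{q,l}-M_{p,l}-M_{q,k}+M_{p,k})\big]\\
\geq(s_q-s_p)\Big(\theta_{k,l}-Ct_l^2\sqrt{s_q/s_p-1}\Big).
\end{multline*}
\end{prop}

\begin{proof}
Let $K_i$ be the variable $Y_k\cdot(Y_l-Y_k)$ formed in column $i$. Expand both increments as sums over the columns $p<i\leq q$. Terms from different columns have mean zero by Proposition~\ref{prop: half-plane}(i). The left side thus equals $\sum_{p<i\leq q}\alpha_iE[H_pK_i]$.

Lemma~\ref{lemma: two columns} gives $E[H_{i-1}K_i]\geq\theta_{k,l}$. For $p\leq i\leq q$, the vector $M_{i,j}/\sqrt{s_i}-M_{p,j}/\sqrt{s_p}$ is centered Gaussian, and each coordinate has variance at most $t_j(s_q/s_p-1)$. H\"older's inequality now gives
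$$
\|H_{i-1}-H_p\|_2\leq C't_l\sqrt{s_q/s_p-1},\qquad\|K_i\|_2\leq C't_l,\qquad p<i\leq q,
$$
with $C'$ absolute. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section{Scaling Limits}
\label{sec: limits}

Take a sequence of grids whose mesh tends to zero on bounded sets. For the $n$th grid, let $\widehat W_n(s,t)=M_{i,j}$ on $[s_i,s_{i+1})\times[t_j,t_{j+1})$. Let $W_n$ be the continuous process that has the same values on the grid and is bilinear on each cell.

\begin{lemma}
\label{lemma: tightness}
The sequence $\{W_n\}$ is tight for locally uniform convergence, and $W_n-\widehat W_n\to0$ locally uniformly in probability.
\end{lemma}

\begin{proof}
Given $u\in[0,1]$, round $s\in[s_i,s_{i+1})$ up if $u<(s-s_i)/\alpha_{i+1}$, and down otherwise. This rounding is nondecreasing in $s$, and its average over $u$ is $s$. Round the second coordinate with a separate parameter. Then $W_n(z)$ is the average of the field at the rounded point. By monotonicity, the average $\ell^1$-distance between the roundings of $z$ and $z'$ is $|z-z'|_1$.

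The two-point laws of $M$ are those of $G$. The inequalities of Minkowski and Jensen therefore give
$$
\|W_n(z)-W_n(z')\|_6\leq C_T|z-z'|_1^{1/2},\qquad z,z'\in[0,T]^2,
$$
uniformly in $n$. Kolmogorov's criterion yields tightness. The second assertion follows from the resulting control of the modulus of continuity.
\end{proof}

\begin{theorem}
\label{thm: main}
Let $W$ be any subsequential limit of $\{W_n\}$, and let $Z$ be its first coordinate. Then $Z$ is continuous and has the following properties.

(i) On a suitable probability space, $Z$ has half-plane independent increments for a complete, right-continuous, commuting filtration. Both $Z(s,t)$ and $Z(s,t)^2-st$ are martingales for this filtration.

(ii) $Z$ has the law of the Brownian sheet on every monotone set and on every set of three points.

(iii) Every nonempty open subset of $\R_+^2$ contains a rectangle $R$ such that $Z(R)$ is not normally distributed.

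\noindent If the $n$th grid is $\{0\}\cup\{e^{k/n}:k\in\mathbb Z,\ k\geq-n^2\}$ in both coordinates, then in addition:

(iv) For all $\lambda,\mu>0$, the processes $(\lambda\mu)^{-1/2}Z(\lambda s,\mu t)$, $sZ(1/s,t)$ and $Z(t,s)$ have the law of $Z$ on $(0,\infty)^2$.

(v) The laws of $Z$ and of the Brownian sheet on $[0,1]^2$ are mutually singular.
\end{theorem}

\begin{proof}
Rounding down to the grid maps monotone sets to monotone sets. So Proposition~\ref{prop: matching} passes to the limit and gives (ii), for $W$ as well as for $Z$. By Proposition~\ref{prop: half-plane}, each $\widehat W_n$ has half-plane independent increments. Lemma~\ref{lemma: filtration} supplies a filtration for $W$, which we use from now on. The two martingale properties in (i) follow from \eqref{eqn: quadrant} and (ii).

To prove (iii), let $R_0=(s,s']\times(t,t']$, with $0<s<s'$ and $0<t<t'<(1+\delta)t$. Put $H=W(s,t)\cdot(W(s,t')-W(s,t))/s$. The one-point laws of $\widehat W_n$ are Gaussian, so all joint moments converge. Proposition~\ref{prop: fourth moment} gives
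\begin{equation}
\label{eqn: positive}
E\big[H\,(W(s',t)-W(s,t))\cdot W(R_0)\big]\geq(s'-s)\Big(\frac{(t'-t)^2}8-C\,(t')^2\sqrt{s'/s-1}\Big).
\end{equation}
Any nonempty open set contains such a rectangle for which the right side is positive: fix $s,t,t'$ and then take $s'$ close to $s$.

Suppose that $Z((u,v]\times(t,t'])$ were normal for all $s\leq u<v\leq s'$. By (ii), it is centered with variance $(v-u)(t'-t)$. By rotation invariance the same would hold for each coordinate $W^a$ of $W$. Apply Lemma~\ref{lemma: one parameter} on $[s,s']$, in the filtration $\{\F_{u,\infty}\}$, to
$$
W^a(\cdot,t),\qquad W^a(\cdot,t'),\qquad W^a(\cdot,t')-W^a(\cdot,t).
$$
Their quadratic variations grow at rates $t$, $t'$ and $t'-t$. By polarization, the covariation of the first and third is constant on $[s,s']$. Summing over $a$, we obtain
$$
E\big[(W(s',t)-W(s,t))\cdot W(R_0)\,\big|\,\F_{s,\infty}\big]=0.
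$$
Since $H$ is $\F_{s,\infty}$-measurable, this contradicts \eqref{eqn: positive}.

Now use the geometric grids. Let $\rho$ change the sign of the fourth coordinate of $\R^4$. For $\lambda,\mu\in e^{\mathbb Z/n}$, consider the maps that send a field $w$ to
$$
(\lambda\mu)^{-1/2}w(\lambda s,\mu t),\qquad s\,w(1/s,t),\qquad\rho\,w(t,s).
$$
Each preserves the law of the $\R^4$-valued Brownian sheet. Each also preserves the signs of the cell determinants. Indeed, the first multiplies the corner values by a positive number. The second multiplies them by positive numbers and permutes them by two transpositions. The third combines one transposition with a reflection.

By Corollary~\ref{cor: conditioning}, these maps preserve the law of the oriented field on the grid points of any fixed compact subset of $(0,\infty)^2$, once $n$ is large. Approximating arbitrary points and arbitrary $\lambda,\mu$ from the grid, and using Lemma~\ref{lemma: tightness}, we obtain (iv).

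For (v), use (iii) to choose $r\in(0,1)$ and a continuous function $\Phi$ of four values of a field in $[r,1]^2$, with $|\Phi|\leq1$ and $E\Phi(Z)\neq E\Phi(B)$. Write $Z^\lambda(z)=Z(\lambda z)/\lambda$. We claim that
\begin{equation}
\label{eqn: mixing}
\operatorname{Cov}\big(\Phi(Z),\Phi(Z^\lambda)\big)\to0\qquad\mbox{as }\lambda\to\infty.
\end{equation}
Let $\lambda r>1$. On the $n$th grid, let $(p,p)$ and $(q,q)$ be the sites obtained by rounding down $(1,1)$ and $(\lambda r,\lambda r)$. The values of $M$ at sites $\geq(q,q)$ are determined by $M_{q,q}$, the increments along the two rays going right and up from $(q,q)$, and the vectors $g_{i,j}$ with $i,j>q$. By Proposition~\ref{prop: half-plane}, these increments and vectors are jointly independent of $\F_{q,q}$. So the conditional expectation, given $\F_{q,q}$, of a bounded function of those values depends only on $M_{q,q}$.

Given $\F_{p,p}$, the law of $M_{q,q}$ is $N(M_{p,p},(s_q^2-s_p^2)I)$. Its expected total variation distance from $N(0,s_q^2I)$ depends only on $s_p/s_q$, and tends to zero with this ratio. Letting $n\to\infty$ and then $\lambda\to\infty$ proves \eqref{eqn: mixing}.

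By (iv), the sequence $\Phi(Z^{2^{-k}})$, $k\geq0$, is stationary. It depends only on the restriction of $Z$ to $[0,1]^2$. By \eqref{eqn: mixing} and the ergodic theorem, its averages converge a.s.\ to $E\Phi(Z)$. The same argument, with $G$ in place of $M$, shows that the corresponding averages for $B$ converge a.s.\ to $E\Phi(B)$. The two limits differ, which proves (v).
\end{proof}

We return to partial sums of a single non-stationary field. Take the grid $s_i=i$, $t_j=j$, and let $x_{i,j}$ be the first coordinate of $\epsilon_{i,j}g_{i,j}$. Put
$$
S_{k,l}=\sum_{i\leq k,\,j\leq l}x_{i,j},\qquad Z_n(s,t)=\frac1nS_{\lfloor ns\rfloor,\lfloor nt\rfloor}.
$$

\begin{theorem}
\label{thm: lattice}
The field $\{x_{i,j}\}$ is adapted to the commuting filtration generated by the i.i.d.\ vectors $g_{i,j}$, and has the following properties.

(i) Each $x_{i,j}$ is standard normal. It is independent of $\F_{i-1,\infty}$, and it is independent of $\F_{\infty,j-1}$.

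(ii) For $(k,l)\leq(k',l')$, the difference $S_{k',l'}-S_{k,l}$ has law $N(0,k'l'-kl)$ and is independent of $\F_{k,l}$.

(iii) On every monotone set and at any three sites, $S$ has the law of the partial sums of an i.i.d.\ standard normal field.

(iv) The sequence $\{Z_n\}$ is tight in $D([0,1]^2)$. Every subsequential limit is continuous, and none is Gaussian. For some rectangle $R\subset[0,1]^2$, the sequence $Z_n(R)$ does not converge to a normal law.
\end{theorem}

\begin{proof}
The field $S$ is the first coordinate of $M$, so (i)--(iii) follow from Propositions~\ref{prop: half-plane} and~\ref{prop: matching}. Dividing both grid sequences by $n$ divides $M$ by $n$ and leaves the signs unchanged. Thus $Z_n$ is the first coordinate of $\widehat W_n$ for the grid of mesh $1/n$. Lemma~\ref{lemma: tightness} and Theorem~\ref{thm: main}(iii) give (iv).
\end{proof}

This field satisfies the hypotheses of Theorem 4.1 of \citet{tseng2019}, with $m=0$ and $\sigma=1$. The proof given there conditions on the weak past $\F_{i-1,\infty}\vee\F_{\infty,j-1}$, which those hypotheses do not control. In our example, for $i,j\geq2$, the conditional mean of $\epsilon_{i,j}g_{i,j}$ given the weak past has length $\sqrt{2/\pi}$, although this vector is independent of each half-plane separately.

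\section{Conclusion}

Among continuous two-parameter martingales for commuting filtrations, the four-point laws identify the Brownian sheet. The three-point laws do not, even together with the laws on all monotone paths. An invariance principle for non-stationary fields therefore cannot rest only on the conditional laws of $S_{k',l'}-S_{k,l}$ given the quadrant past. Non-stationarity is essential here: when rectangular increments are stationary, Proposition~\ref{prop: four points} shows that the one-point laws already suffice.

We have not shown that the subsequential limit is unique, or that it can be adapted to the filtration of a Brownian sheet. The construction is also restricted to two parameters, and we do not know whether three-point laws can be imitated with three or more.

\end{document}
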